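\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\title{Post-Processing for Rao Differential Privacy\\ from One Quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rao differential privacy, introduced by Soto, bounds the Rao distance between the outputs of a mechanism on adjacent datasets. Its main theorem says that the bound survives arbitrary random post-processing. Two distances appear under Rao's name in that work: the geodesic distance in a parametric family, and the angle between square roots of densities. Their monotonicity is usually obtained from two separate theorems, one on Fisher information and one on $f$-divergences. In this paper we obtain both in a few lines, by applying the post-processing map to one nonnegative quadratic. The proof works on arbitrary measurable spaces and uses no conditional expectation, no Jensen inequality, no approximation by partitions and no differentiability in quadratic mean.
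\end{abstract}

\section{Introduction and Motivation}
Once a private estimate is published, its owner has no control over what is computed from it. A definition of privacy is therefore useful only if it is immune to post-processing. For pure differential privacy (DP) \citep{dwork} there is almost nothing to prove. The definition is a linear inequality between two densities, $e^{\epsilon}p'-p\geq0$, and post-processing is a linear map that preserves nonnegativity. Later definitions are stated through nonlinear divergences \citep{bun,mironov} and call on a data processing inequality instead.

\citet{soto} proposed measuring privacy by the Rao distance. The main theorem about that definition, Theorem 3.3 there, is immunity to post-processing. The argument offered for it is incomplete. It considers only deterministic maps, and it passes through the assertion that $\int\sqrt{pp'}$ is unchanged, which fails for a constant map when $p\neq p'$. It also works with the spherical distance, whereas the mechanisms are calibrated with the parametric distance. A full proof should cover random maps and both distances.

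The statement itself follows from classical results. Monotonicity of the Fisher metric is treated by \citet{chentsov} and, on general spaces, by \citet{ay}. \citet{le} and \citet{nielsen} deduce monotonicity of the parametric distance from it. The usual proof identifies the score of the output as a conditional expectation of the score of the input, and then uses Jensen's inequality or orthogonal projection; \citet[Theorem 7]{pollard} gives a complete account. The spherical distance is an increasing function of the Hellinger distance, which \citet{deng} also use to define privacy. It is therefore covered by the data processing inequality for $f$-divergences. A recent short proof of that inequality \citep[Theorem 8]{sayer} combines a representation by finite partitions with a Jensen inequality for perspective functions.

We observe that the argument for pure DP is already enough. Both distances are governed by a relation $h^2\leq ab$ among three functions, and this relation is a family of \emph{linear} inequalities. The device is an old one. It is the discriminant proof of the Cauchy--Schwarz inequality, familiar in the conditional case, and its operator forms are due to \citet{lieb} and \citet{ando}. Passing derivatives through a Markov kernel by linearity is also known \citep[Remark 2.20]{le}. We claim neither of these ideas, nor the monotonicity statements, as new.

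Our contributions are the following.
\begin{enumerate}
\item We reduce the post-processing theorem, for both distances and all random maps, to two substitutions in one elementary lemma, which we prove.
\item We make the regularity hypothesis of the theorem precise. We show that it holds automatically for densities that are absolutely continuous in their parameters, and that the theorem fails under its weakest literal reading.
\end{enumerate}

\section{Background}
This section fixes notation for mechanisms, random functions and the two distances.

\subsection{Differential Privacy}\label{ss:DP}
Datasets of equal size are \emph{adjacent}, written $D\sim D'$, if they differ in one record. A mechanism assigns to each $D$ a density $f_D=p_{\xi(D)}$ from a family $\{p_\xi:\xi\in\Theta\}$ on a $\sigma$-finite measure space $(\mathcal X,\mu)$. As in \citet{soto}, the densities have a common support. We take $\mathcal X$ to be this support, so that $p_\xi>0$.

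A \emph{random function} $\varphi$ from $\mathcal X$ to a measurable space $\mathcal Y$ is described by a Markov kernel $K(x,B)=\Pr(\varphi(x)\in B)$ that does not depend on the data. Deterministic maps are a special case. To write the outputs as densities, let $\nu$ be the law of $\varphi(X)$ when $X$ is drawn from one fixed member of the family. Then $\nu(B)=0$ exactly when $K(\cdot,B)=0$ almost everywhere. For $h\in L^1(\mu)$, the Radon--Nikodym theorem thus defines $Th\in L^1(\nu)$ by
\[
\int_B Th\,d\nu=\int K(x,B)\,h(x)\,d\mu(x)\qquad\text{for all measurable }B.
\]
Directly from this definition,
\begin{equation}\label{eq:T}
T\text{ is linear},\qquad h\geq0\ \Longrightarrow\ Th\geq0,\qquad \int Th\,d\nu=\int h\,d\mu .
\end{equation}
The output family is $q_\xi=Tp_\xi$, and the post-processed mechanism $\varphi\circ f_D$ has density $q_{\xi(D)}$. The description of the null sets of $\nu$ applies to every output law, so $q_\xi>0$ almost everywhere.

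\subsection{Rao's distance}\label{ss:Rao}
Let $\Theta\subset\mathbb R^n$ be open. The standard regularity condition is that differentiation and integration may be interchanged: the partial derivatives $\partial_ip_\xi$ are integrable and
\begin{equation}\label{eq:R}
\frac{\partial}{\partial\xi_i}\int u\,p_\xi\,d\mu=\int u\,\partial_ip_\xi\,d\mu
\qquad\text{for every bounded measurable }u. \tag{R}
\end{equation}
This identity determines $\partial_ip_\xi$ up to a null set, so we use it as the definition of the derivative. Appendix \ref{ss:Inf} compares it with the pointwise conditions listed by \citet{soto}. The information matrix $g(\xi)$, assumed finite, is given by
\begin{equation}\label{eq:g}
v^{\top}g(\xi)\,v=\int\frac{\left(\sum_i v_i\,\partial_ip_\xi\right)^2}{p_\xi}\,d\mu,\qquad v\in\mathbb R^n .
\end{equation}

\begin{definition}[\citealp{rao}]
The Rao distance is
\[
d_R(p_\xi,p_{\xi'})=\inf_\gamma\int_0^1\sqrt{\dot\gamma(t)^{\top}g(\gamma(t))\,\dot\gamma(t)}\;dt,
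\]
where $\gamma$ ranges over piecewise smooth paths in $\Theta$ from $\xi$ to $\xi'$.
\end{definition}

We use the same formula for the output family, whose information matrix may be singular, as it is for constant $\varphi$.\footnote{Our comparison of the two integrands is pointwise. It therefore needs no smoothness of the output matrix, and it holds even if the length is read as an upper integral.} One could also identify parameters that have the same output law, or admit further paths through a larger output family. Either change can only lower the output distance, so the theorem below covers these conventions too.

The second distance is twice the angle between the square roots of the densities,
\[
d_S(p,p')=2\arccos\int\sqrt{pp'}\,d\mu .
\]
The two are different. We always have $d_S\leq\pi$, while $d_R=|\xi-\xi'|/\sigma$ in the family $N(\xi,\sigma^2)$ with $\sigma$ fixed. Neither depends on the choice of dominating measure.

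\section{Rao Differential Privacy}
\begin{definition}[\citealp{soto}]
A mechanism satisfies $\theta$-Rao DP if $d_R(f_D,f_{D'})\leq\theta$ whenever $D\sim D'$.
\end{definition}

\subsection{Post-Processing}
The following lemma is the only inequality we need. Relations between functions are understood almost everywhere.

\begin{lemma}\label{lem:quad}
Let $a,b,h\in L^1(\mu)$ with $a,b\geq0$. If $h^2\leq ab$, then $(Th)^2\leq(Ta)(Tb)$.
\end{lemma}
\begin{proof}
For every $\lambda\in\mathbb R$ we have $\lambda^2a+2\lambda h+b\geq0$, so by \eqref{eq:T}
\[
\lambda^2\,Ta+2\lambda\,Th+Tb\geq0 .
\]
Outside a single null set this holds for all rational $\lambda$, and hence for all real $\lambda$. The discriminant is therefore nonpositive.
\end{proof}

\begin{theorem}\label{thm:PP}
If $f_D$ satisfies $\theta$-Rao DP and $\varphi$ is any random function, then $\varphi\circ f_D$ satisfies $\theta$-Rao DP. The same is true with $d_S$ in place of $d_R$, and in that case no differentiability is required.
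\end{theorem}
\begin{proof}
\emph{The distance $d_S$.} Take $(a,b,h)=(p,\,p',\,\sqrt{pp'})$ in Lemma \ref{lem:quad}. Then
\[
\int\sqrt{pp'}\,d\mu=\int T\sqrt{pp'}\,d\nu\leq\int\sqrt{(Tp)(Tp')}\,d\nu .
\]
Since $\arccos$ is decreasing, $d_S(Tp,Tp')\leq d_S(p,p')$.

\emph{The distance $d_R$.} Let $w$ be bounded and measurable on $\mathcal Y$, and put $u(x)=\int w(y)K(x,dy)$. The definition of $T$ gives $\int w\,Th\,d\nu=\int u\,h\,d\mu$ for every $h\in L^1(\mu)$. So \eqref{eq:R} for this $u$ says that the output family satisfies \eqref{eq:R}, with $\partial_iq_\xi=T\partial_ip_\xi$.

Now fix $\xi$ and $v$, and take $h=\sum_iv_i\,\partial_ip_\xi$, $a=p_\xi$ and $b=h^2/p_\xi$. By \eqref{eq:g}, $b$ is integrable. Lemma \ref{lem:quad} gives $(Th)^2\leq q_\xi\,Tb$, so the information matrix $g^{\varphi}$ of the output satisfies
\[
v^{\top}g^{\varphi}(\xi)\,v=\int\frac{(Th)^2}{q_\xi}\,d\nu\leq\int Tb\,d\nu=\int b\,d\mu=v^{\top}g(\xi)\,v .
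\]
Hence no path gets longer, and $d_R(q_\xi,q_{\xi'})\leq d_R(p_\xi,p_{\xi'})$.

Applying either inequality to $f_D$ and $f_{D'}$ for $D\sim D'$ proves the theorem.
\end{proof}

\section{Mechanisms}
We illustrate the theorem on additive noise. The sensitivity of a real summary $s$ is $\Delta=\sup_{D\sim D'}|s(D)-s(D')|$. The next statement combines Theorem \ref{thm:PP} with the calibration and composition rules of \citet{soto}.

\begin{corollary}
Let $s_1,\dots,s_k$ have sensitivities $\Delta_1,\dots,\Delta_k$. Let $Z_1,\dots,Z_k$ be independent, with positive, locally absolutely continuous densities $r_j$ such that $J_j=\int (r_j')^2/r_j<\infty$. Then every random function of the releases $s_j(D)+\sigma_jZ_j$, where $\sigma_j>0$, satisfies $\theta$-Rao DP with
\[
\theta=\Big(\sum_{j}J_j\Delta_j^2/\sigma_j^2\Big)^{1/2}.
\]
\end{corollary}
\begin{proof}
The releases form a location family with $g_{jj}=J_j/\sigma_j^2$, and it satisfies \eqref{eq:R} by Lemma \ref{lem:reg}. The scores are independent, and they have mean zero by \eqref{eq:R} with $u=1$, so $g$ is diagonal. The segment from $(s_j(D))_j$ to $(s_j(D'))_j$ thus has length at most $\theta$. Now apply Theorem \ref{thm:PP}.
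\end{proof}

For standard Laplace or Gaussian noise, $J_j=1$. The corollary also applies to generalized Gaussian noise, with density proportional to $e^{-|z|^N}$, for every $N>1/2$.

\section{Discussion}
Rao DP is immune to post-processing for the same reason as pure DP: a nonnegative linear combination of functions stays nonnegative. The one additional step is to process an auxiliary function along with the densities. That function is $\sqrt{pp'}$ for the spherical distance and $h^2/p$ for the parametric distance. Its integral is the quantity of interest, and post-processing preserves integrals.

The argument never forms the joint law of input and output, and it has no need to represent the output score. It also omits the conditional variance and truncation estimates in \citet{pollard}, and both the partition theorem and the Jensen inequality in \citet{sayer}. Those authors prove more, namely preservation of differentiability in quadratic mean and an inequality for all $f$-divergences, but the privacy theorem requires neither. The closest relative of our proof is the conditional score argument, since Lemma \ref{lem:quad} can be rewritten as a conditional Cauchy--Schwarz inequality. The saving there is more modest. It consists in dispensing with the conditioning, and in having one lemma serve both distances.

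\appendix

\section{Information Matrix}\label{ss:Inf}
This appendix concerns the meaning of the hypotheses and is not used in the proof of Theorem \ref{thm:PP}. \citet{soto} assumes a common support, partial derivatives that exist almost everywhere, a positive definite information matrix, and the interchange of differentiation with integration. The interchange is written out there only for $u=1$. That case alone is too weak, because it allows densities with moving jumps.

\begin{example}
For $\xi\in(0,1)$, let $Z$ have density $\frac13\big(1+\mathbf 1_{(\xi,\xi+1)}\big)$ on $(0,2)$, and let $W\sim N(\xi,4)$ be independent of $Z$. The density of $(Z,W)$ has fixed support. At each $\xi$ its derivative exists almost everywhere and integrates to zero. This derivative sees only $W$, so it gives information $1/4$. However, $\mathbf 1\{Z>1\}$ is Bernoulli with mean $(1+\xi)/3$, and its information is $1/\big((1+\xi)(2-\xi)\big)\geq4/9$. Post-processing would raise the distance from $\frac12|\xi-\xi'|$ to at least $\frac23|\xi-\xi'|$.
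\end{example}

For densities that are absolutely continuous in the parameters, \eqref{eq:R} is no additional assumption. The following lemma is a variant of H\'ajek's classical criterion for Hellinger differentiability (see \citealp[Section 3]{pollard}). Its boundedness condition holds whenever $g$ is a Riemannian metric.

\begin{lemma}\label{lem:reg}
Let $p_\xi(x)>0$ be jointly measurable and, along each coordinate line in $\Theta$, locally absolutely continuous for almost every $x$. Suppose that at each $\xi$ the pointwise partial derivatives exist almost everywhere, and that the information matrix formed from them is locally bounded. Then these derivatives satisfy \eqref{eq:R}.
\end{lemma}
\begin{proof}
Write $p_t$ for the density along a coordinate line and $P_t$ for its law. Choose $C$ with $\int\dot p_t^{\,2}/p_t\,d\mu\leq C^2$ near $t=0$, and put $\delta_t=(p_t-p_0)/t$. For every measurable $A$, absolute continuity and the Cauchy--Schwarz inequality give
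\[
\int_A|\delta_t|\,d\mu\leq\frac1t\int_0^t\!\int_A|\dot p_s|\,d\mu\,ds\leq C\sup_{|s|\leq|t|}P_s(A)^{1/2}.
\]
The case $A=\mathcal X$ shows that $p_t\to p_0$ in $L^1$. Hence $\limsup_{t\to0}\int_A|\delta_t|\,d\mu\leq CP_0(A)^{1/2}$, and the same bound holds for $\int_A|\dot p_0|\,d\mu$. Let $t_k\to0$ and $\eta>0$. By Egorov's theorem, $(\delta_{t_k}-\dot p_0)/p_0\to0$ uniformly outside a set $A$ with $P_0(A)<\eta$. Therefore
\[
\limsup_k\int|\delta_{t_k}-\dot p_0|\,d\mu\leq2C\sqrt\eta .
\]
So $\delta_t\to\dot p_0$ in $L^1$, which implies \eqref{eq:R}.
\end{proof}

Finally, if a family satisfies \eqref{eq:R} and also has pointwise derivatives almost everywhere, then the two derivatives agree. Indeed, $\delta_{t_k}/p_0$ converges uniformly on sets whose $P_0$-probability is arbitrarily close to one, and we may take $u$ in \eqref{eq:R} to be the indicator of any measurable subset of such a set. Thus $g^\varphi$ in Theorem \ref{thm:PP} is the usual pointwise information matrix of the output whenever that matrix is defined.

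\end{document}
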